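\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}
\usepackage{theorem}

\theorembodyfont{\upshape}
\theoremheaderfont{\bfseries}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:}\\}{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\res}{\mathit{res}}

\begin{document}
\title{A Polling Model with Time-Dependent Priorities\\ and One-Way Overtaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with a cyclic polling system with Poisson arrivals, general service and switch-over times, and any number of priority levels per queue. The priority of a customer may grow, linearly or not, with the time he has spent in the system. We require that overtaking is one-way: a customer can only be passed by later arrivals of a higher level. For such rules we determine the steady-state waiting time distribution of every customer type, under exhaustive service (nonpreemptive or preemptive resume) and under gated and globally gated service (nonpreemptive). The distributions are found level by level, in terms of first passage times for which an explicit series is given. The formulas of Boon, Adan and Boxma for fixed priorities are a special case. The exhaustive result also holds for the ordinary $M/G/1$ queue, where it yields in particular the high priority waiting time distribution in the delayed accumulating priority queue.
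\end{abstract}

\section{Introduction}\label{intro}

In a polling model one server attends to queues $Q_1,\dots,Q_N$ in turn, and needs a switch-over time to move from one queue to the next. We consider a model in which the customers of each queue are divided into priority levels, and in which the order of service depends on both the levels and the \emph{ages} of the customers, the age being the time since arrival. The queues receive gated, exhaustive or globally gated service.

Fixed priorities are a coarse instrument. A customer of a low level is passed by every eligible customer of a higher level, no matter how long he has been waiting. In a production system with due dates, or in a hospital with a waiting time target for each category of patients, one would rather let waiting count. The way in which it counts is then a design choice. Since targets usually concern quantiles, this choice calls for the waiting time distributions of all levels.

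For fixed priorities, Wierman, Winands and Boxma \cite{wierman} found the mean waiting times in polling systems. Boon, Adan and Boxma \cite{bab} obtained the Laplace-Stieltjes Transforms (LSTs) of the waiting times for any number of queues and levels, using in the exhaustive case the vacation model of Kella and Yechiali \cite{kellayechiali}. Their Theorems 3.2 (gated) and 3.3 (exhaustive) are the results that we extend. Other work on scheduling within the queues concerns mixed gated/exhaustive service \cite{boonadan}, orders such as last-come-first-served and shortest-job-first \cite{bbf}, and heavy-traffic limits \cite{bekker,vis}. We know of no waiting time distributions for polling systems in which priorities grow with age.

For the $M/G/1$ queue such priorities have a long history. Kleinrock \cite{kleinrock} computed the mean waiting times when priority is proportional to age, and Goldberg \cite{goldberg} analysed the earliest-due-date rule. For concave and for affine priority functions, equations and bounds for the means appear in \cite{netterman,bagchi}. Stanford, Taylor and Ziedins \cite{stz} derived the waiting time LSTs of all levels in Kleinrock's linear model, and Fajardo and Drekic \cite{fajardo} did so for its preemptive version. Li et al.\ \cite{li} characterised the nonlinear priority functions that are equivalent to linear ones, and to which these results therefore apply. Less is known about other rules. The waiting time of the lower of two levels was found by Sarhangian and Balc{\i}o\u{g}lu \cite{sarhangian} for a rule with a priority jump, and by Mojalal, Stanford and Caron \cite{mojalal} for the delayed accumulating priority queue. For the higher level of the latter model, Bilodeau and Stanford \cite{bilodeau} computed the mean for exponential and deterministic service times; they note that the distribution is unknown, and approximate it. Kella and Ravner \cite{kellaravner} treated the lowest level of the linear model with L\'evy input as a first passage problem. They name the higher levels and general nonlinear functions as open problems for their method.

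The present paper treats all levels, for all rules with one-way overtaking in the sense of Definition \ref{rule}. The input is compound Poisson throughout. The class of rules contains fixed, linear and delayed accumulating priorities and the earliest-due-date rule, and it has one free \emph{function} for each pair of neighbouring levels. It does not contain rules under which two customers can change places twice. The main step is to replace the exponential function in the LST by a function that is adapted to the rule. The resulting transform still determines the distribution, and it satisfies a recursion over the levels. For an exhaustive queue we invert this recursion into a stochastic decomposition of Fuhrmann-Cooper type \cite{fuhrmanncooper}, with or without preemption (Theorem \ref{thmexh}). To our knowledge this result is new even for the $M/G/1$ queue with two levels. Theorems \ref{thmgated} and \ref{thmgg} give the distributions for nonpreemptive gated and globally gated service. For a general rule the answers involve a first passage time whose distribution is an explicit series. For linear priorities, and for delayed priorities with two levels, we also obtain the ordinary LSTs in a nonpreemptive exhaustive queue.

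Section \ref{general} recalls what we need about polling models without priorities. Section \ref{priorities} introduces the priority rules and derives the waiting time distributions for gated and exhaustive queues, followed by relations for the means. Globally gated service is the subject of Section \ref{globallygated}, and Section \ref{example} contains an example.

\section{The nonpriority polling model}\label{general}

Customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i$. Their service times $B_i$ are strictly positive and have LST $\beta_i(\cdot)$. The switch-over time $S_i$ from $Q_i$ to the next queue has LST $\sigma_i(\cdot)$, and $S=\sum_i S_i$ satisfies $0<E(S)<\infty$. Arrival streams, service times and switch-over times are independent. We put $\rho_i=\lambda_iE(B_i)$, assume that $\rho=\sum_i\rho_i<1$, and consider the system in steady state. A visit to a gated queue consists of the services of the customers found there at its beginning. A visit to an exhaustive queue lasts until that queue is empty.

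\subsection{Joint queue length distribution at polling epochs}

Let $V_{b_i}(z)$, $z=(z_1,\dots,z_N)$, be the generating function of the queue lengths when a visit to $Q_i$ begins. Then
\[
V_{b_{i+1}}(z)=V_{b_i}(z_1,\dots,z_{i-1},q_i(z),z_{i+1},\dots,z_N)\,\sigma_i\Big(\sum_j\lambda_j(1-z_j)\Big).
\]
Here $q_i(z)=\beta_i(\sum_j\lambda_j(1-z_j))$ for a gated queue and $q_i(z)=\pi_i(\sum_{j\ne i}\lambda_j(1-z_j))$ for an exhaustive queue, with $\pi_i(\cdot)$ the busy period LST of $Q_i$ in isolation. Iteration gives $V_{b_i}$ as a convergent infinite product; see Resing \cite{resing} or \cite[Section 2]{bab}.

\subsection{Cycle time and intervisit time}

The cycle time $C_i$ runs from one visit beginning at $Q_i$ to the next. The intervisit time $I_i$ runs from a visit completion at $Q_i$ to the next visit beginning. Their means are $E(C)=E(S)/(1-\rho)$ and $E(I_i)=(1-\rho_i)E(C)$, and their LSTs are denoted by $\gamma_i(\cdot)$ and $\widetilde I_i(\cdot)$. We use the following standard fact.

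\begin{property}\label{independence}
If $Q_i$ is gated and time $0$ is a visit beginning at $Q_i$, then the cycle time $C_i$ that starts at $0$ is independent of the arrival epochs and service times of the customers who join $Q_i$ after time $0$. If $Q_i$ is exhaustive and time $0$ is a visit completion at $Q_i$, the same is true of $I_i$.
\end{property}

The reason is that none of these customers is served, or affects the server, during the period in question. It follows that $V_{b_i}(1,\dots,1,z_i,1,\dots,1)$ equals $\gamma_i(\lambda_i(1-z_i))$ in the gated case and $\widetilde I_i(\lambda_i(1-z_i))$ in the exhaustive case. We therefore regard the distributions of $C_i$ and $I_i$ as known. For a random variable $X\ge0$, we write $X_{\res}$ for a variable with density $P(X>x)/E(X)$.

\section{The priority polling model with gated and/or exhaustive service}\label{priorities}

Fix a queue $Q_i$, with priority levels $1,\dots,K$, level $1$ being the highest. Level $k$ customers arrive in an independent Poisson stream of rate $\lambda_{ik}>0$ and have service times $B_{ik}$ with LST $\beta_{ik}(\cdot)$. Thus $\lambda_i=\sum_k\lambda_{ik}$ and $\lambda_i\beta_i=\sum_k\lambda_{ik}\beta_{ik}$. Dropping the index $i$ from auxiliary quantities, we put
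\[
\rho_{ik}=\lambda_{ik}E(B_{ik}),\qquad \bar\rho_k=\sum_{j\le k}\rho_{ij},\qquad
\eta_k(\theta)=\lambda_{ik}(1-\beta_{ik}(\theta)),\qquad \bar\eta_k(\theta)=\sum_{j\le k}\eta_j(\theta).
\]
Note that $0\le\eta_k(\theta)\le\rho_{ik}\theta$ for $\theta\ge0$.

The other queues may have levels and rules of their own. The order of service changes neither the set of customers served in a visit nor the length of that visit, so Section \ref{general} continues to apply. The waiting time of a customer ends when he first enters service. Its steady-state distribution for level $k$ is given by
\begin{equation}
P(W_{ik}\le t)=\frac{E[\text{number of level $k$ customers in a visit to $Q_i$ with waiting time}\le t]}{\lambda_{ik}E(C)}.\label{cycleformula}
\end{equation}

\subsection{Priority rules}

We describe a rule by the age $h_k(w)$ that a level $k$ customer needs in order to go before a level $k+1$ customer of age $w$.

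\begin{definition}\label{rule}
A \emph{one-way rule} is given by functions $h_1,\dots,h_{K-1}$ on $[0,\infty)$ with
\[
h_k(0)=0,\qquad 0\le h_k(w')-h_k(w)\le w'-w\quad\text{for } w\le w'.
\]
Put $h_{kk}(w)=w$, and $h_{jk}=h_j\circ\dots\circ h_{k-1}$ for $j<k$. For $j\le k$, a level $j$ customer of age $a$ \emph{precedes} a level $k$ customer of age $w$ if $a\ge h_{jk}(w)$. Otherwise the latter precedes the former.
\end{definition}

The function $\varphi_{jk}(w)=w-h_{jk}(w)$ is nondecreasing and 1-Lipschitz, and vanishes at $0$. If the level $j$ customer arrived at time $r$ and the level $k$ customer at time $s$, then the former precedes the latter at time $s+w$ if and only if
\begin{equation}
r\le s+\varphi_{jk}(w).\label{precedes}
\end{equation}
So each level is served First-Come-First-Served (FCFS), a customer is only overtaken by customers of higher levels, and overtaking is never undone. The next lemma shows that the definition is consistent, and that it covers the rules with this behaviour that come from priority functions.

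\begin{lemma}\label{lemrule}
(a) A one-way rule puts customers with distinct ages in a total order.

(b) Let $f_1,\dots,f_K$ be continuous and strictly increasing on $[0,\infty)$, with $f_1(0)\ge\dots\ge f_K(0)$. Suppose that for $j<k$, $f_j(a)\ge f_k(w)$ implies $f_j(a+t)\ge f_k(w+t)$ for all $t\ge0$. Give a level $k$ customer of age $w$ priority $f_k(w)$, and break ties in favour of the higher level. Then ordering by decreasing priority is a one-way rule.
\end{lemma}
\begin{proof}
(a) Take three customers with levels $j\le k\le l$ and ages $a,a',w$. They form a cycle only if the inequalities $a\ge h_{jk}(a')$, $a'\ge h_{kl}(w)$, $a<h_{jl}(w)$ are all true or all false. Both cases are impossible, because $h_{jl}=h_{jk}\circ h_{kl}$ and $h_{jk}$ is nondecreasing.

(b) For $j<k$ we have $f_j\ge f_k$, so we can define $h_{jk}(w)=\min\{a\ge0:f_j(a)\ge f_k(w)\}$. This function is nondecreasing, vanishes at $0$, and satisfies $h_{jk}(w+t)\le h_{jk}(w)+t$ by assumption. Let $j<k<l$. If $h_{kl}(w)>0$, then $f_k(h_{kl}(w))=f_l(w)$ and hence $h_{jl}(w)=h_{jk}(h_{kl}(w))$. If $h_{kl}(w)=0$, both sides of this equation are zero.
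\end{proof}

Fixed priorities correspond to $h_k\equiv0$, and FCFS to $h_k(w)=w$. Part (b) applies to the affine functions $f_k(w)=\alpha_k+b_kw$ with $\alpha_1\ge\dots\ge\alpha_K$ and $b_1\ge\dots\ge b_K>0$. Equal $\alpha_k$ give Kleinrock's rule, and equal $b_k$ give the earliest-due-date rule. It also applies to $f_k=b_kf$ for any continuous, strictly increasing and log-concave $f\ge0$, because then $f(w+t)/f(w)$ is nonincreasing in $w$.

Under \emph{nonpreemptive} service, a server who becomes free during a visit selects the first eligible customer in this order. Under \emph{preemptive resume} he works on the first customer at all times. By \eqref{precedes} two customers change places at most once, so in both cases the schedule is piecewise constant and right-continuous.

\subsection{A first passage time}

Let $A_1,\dots,A_K$ be independent compound Poisson processes with $E[\ee^{-\theta A_j(t)}]=\ee^{-\eta_j(\theta)t}$. For $0\le u\le\infty$ put $\varphi^u_{jk}=\min\{\varphi_{jk},u\}$, and define for $v,x,w\ge0$
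\begin{align}
T^u_k(v,x)&=\inf\Big\{w\ge v:\ v+x+\sum_{j<k}\big[A_j(\varphi^u_{jk}(w))-A_j(\varphi^u_{jk}(v))\big]\le w\Big\},\label{defT}\\
e^u_k(\theta,w)&=\exp\Big(-\theta w+\sum_{j<k}\eta_j(\theta)\,\varphi^u_{jk}(w)\Big).\label{defe}
\end{align}
Think of a level $k$ customer of age $v$ with an amount of work $x$ in front of him. Then $T^u_k(v,x)$ is his age when this work, and all work that overtakes him meanwhile, has been done. The parameter $u$ represents a gate that closes $u$ time units after his arrival; it is omitted when $u=\infty$. Whenever the arguments of $T^u_k$ are random, the processes in \eqref{defT} are taken independent of them. We have $0<e^u_k(\theta,w)\le1$ for $\theta>0$. For the highest level, $T^u_1(v,x)=v+x$ and $e^u_1(\theta,w)=\ee^{-\theta w}$.

Part (a) of the following lemma is Wald's identity, which was used for linear rules in \cite{kellaravner}. Part (b) allows us to work with $e^u_k$ in the place of the exponential function.

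\begin{lemma}\label{lemT}
Fix $k$ and $u$, and write $\varphi_j=\varphi^u_{jk}$, $T=T^u_k(v,x)$ and $m(w)=\sum_{j<k}\lambda_{ij}\varphi_j(w)$.

(a) $T$ is almost surely finite, and $E[e^u_k(\theta,T)]=\ee^{-\theta x}e^u_k(\theta,v)$ for $\theta>0$.

(b) If $\mu$ is a finite signed measure on $[0,\infty)$ and $\int e^u_k(\theta,w)\,\mu(\mathrm{d}w)=0$ for all $\theta>0$, then $\mu=0$.

(c) Put $M(\mathrm{d}w,\mathrm{d}b)=\sum_{j<k}\lambda_{ij}\dd\varphi_j(w)\,P(B_{ij}\in\mathrm{d}b)$ and $y_r=v+x+b_1+\dots+b_r$. Then
\begin{equation}
P(T\le t)=\sum_{n=0}^\infty\int_{\Delta_n}\mathbf 1\{y_n\le t\}\,\ee^{m(v)-m(y_n)}\prod_{r=1}^nM(\mathrm{d}w_r,\mathrm{d}b_r),\label{series}
\end{equation}
where $\Delta_n$ is the set on which $v<w_1<\dots<w_n$ and $w_r\le y_{r-1}$ for $r=1,\dots,n$. The terms with $n\ge n_0$ add up to at most $(\lambda_it)^{n_0}/n_0!$.
\end{lemma}
\begin{proof}
(a) Let $J(w)$ be the sum in \eqref{defT}. By the law of large numbers, $\limsup_{w\to\infty}J(w)/w\le\rho_i<1$, so $T$ is finite. Since $J$ is nondecreasing and right-continuous, $J(T)=T-v-x$. The process
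\[
\exp\Big(-\theta J(w)+\sum_{j<k}\eta_j(\theta)\big(\varphi_j(w)-\varphi_j(v)\big)\Big),\qquad w\ge v,
\]
is a martingale with mean one. For $w\le T$ we have $J(w)\ge w-v-x$, while the sum in the exponent is at most $\theta(w-v)$. The stopped martingale is thus bounded by $\ee^{\theta x}$, and optional stopping at $T$ gives the claim.

(b) Let $G_w=\sum_{j<k}\lambda_{ij}\varphi_j(w)P(B_{ij}\in\cdot)$, a measure of mass $m(w)\le\lambda_iw$. Let $R_w$ be the signed measure $\sum_{n\ge1}(-1)^nG_w^{*n}/n!$, shifted to the right by $w$. Expanding the exponential in \eqref{defe} gives
\[
e^u_k(\theta,w)=\ee^{m(w)}\Big(\ee^{-\theta w}+\int\ee^{-\theta y}R_w(\mathrm{d}y)\Big).
\]
Put $\nu(\mathrm{d}w)=\ee^{m(w)}\mu(\mathrm{d}w)$. For $\theta\ge2\lambda_i$ the Laplace transform of $\nu+\int R_w\,\nu(\mathrm{d}w)$ converges absolutely and vanishes. Hence $\nu=-\int R_w\,\nu(\mathrm{d}w)$. As $R_w$ is concentrated on $[w,\infty)$, we find for every $L>0$
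\[
\int_{[0,L]}\ee^{-\theta y}|\nu|(\mathrm{d}y)\le\big(\ee^{L\lambda_i\beta_i(\theta)}-1\big)\int_{[0,L]}\ee^{-\theta w}|\nu|(\mathrm{d}w).
\]
Service times are positive, so $\beta_i(\theta)\to0$ as $\theta\to\infty$, and the factor on the right is less than one for large $\theta$. Therefore $\nu$ vanishes on $[0,L]$.

(c) The epochs and sizes of the jumps of $J$ form a Poisson process on $(v,\infty)\times(0,\infty)$ with mean measure $M$. There are exactly $n$ jumps in $(v,T]$ if and only if the first $n$ jumps lie in $\Delta_n$ and no further jump occurs up to $y_n$. In that case $T=y_n$, which gives \eqref{series}. The terms with $n\ge n_0$ require at least $n_0$ jumps in $(v,t]$, where the mean number of jumps is at most $\lambda_it$.
\end{proof}

\subsection{The queue behind a customer in service}

We now look at a single visit to $Q_i$, with time $0$ chosen as in Property \ref{independence}. The visit begins at time $\tau$, and the customers who arrive in $(0,c]$ are \emph{eligible} for it. For a gated queue $c=\tau=C_i$. For an exhaustive queue $\tau=I_i$ and $c=\infty$, and the visit ends as soon as $Q_i$ is empty. By Property \ref{independence} we may condition on $c$ and $\tau$ without affecting the arrivals.

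Sums over customers are evaluated with the Mecke formula \cite[Theorem 4.1]{lastpenrose}. It states that the expected sum of a nonnegative quantity over all level $k$ customers equals $\lambda_{ik}$ times the integral over $s$ of its expectation for a \emph{tagged} level $k$ customer, who is added to the arrival stream at time $s$.

For $x$ smaller than the service time of the tagged customer, let $W(x)$ be the age at which he is in service and has received exactly $x$ units of service. Thus $W(0)$ is his waiting time. The schedule up to time $s+W(x)$ does not otherwise depend on his service time. Without preemption we only use $x=0$. The next lemma extends a Poisson property that was found for linear rules in \cite{stz}.

\begin{lemma}\label{lempoisson}
Consider a one-way rule, and condition on $c$, on $\tau$, on the service time of the tagged level $k$ customer, and on the event that he is served in the visit. Write $W=W(x)$.

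(a) For $j\le k$, the other eligible level $j$ customers present at time $s+W$ are exactly those who arrived in $(s+\varphi_{jk}(W),\min\{c,s+W\}]$. None of them has received any service.

(b) For $j\le k$, view the level $j$ arrivals, marked with their service times, from time $s+\varphi_{jk}(W)$ onwards. These $k$ processes are independent of each other and of $W$, and have the same distributions as the original marked Poisson processes.
\end{lemma}
\begin{proof}
Fix $w\ge0$, and call a customer of a level $j\le k$ \emph{late} if he arrives after $s+\varphi_{jk}(w)$. A late customer arrives after the tagged one. Since $\varphi_{jk}$ is nondecreasing, \eqref{precedes} shows that he stays behind the tagged customer up to and including time $s+\min\{w,W\}$. He is not selected in this period, so deleting all late customers leaves the schedule in this period unchanged.

Taking $w=W$, we see that the customers listed in (a) have received no service. Any other eligible customer of a level $j\le k$ would precede the tagged customer at time $s+W$ if he were present. The tagged customer is first in the order at that time, so there is no such customer. This proves (a).

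Let $\mathcal F_w$ be generated by all customers of the levels $l>k$ and, for each $j\le k$, by the level $j$ customers who arrive up to time $s+\varphi_{jk}(w)$. These $\sigma$-fields increase with $w$, and the deletion argument shows that $W$ is a stopping time for them. Whether the tagged customer is served in the visit is decided by the arrivals before $s$, so this event belongs to $\mathcal F_0$. For fixed $w$, the arrival processes after the times $s+\varphi_{jk}(w)$ have the distribution stated in (b) and are independent of $\mathcal F_w$. Summing over the possible values, we obtain (b) for the stopping times $2^{-n}\lceil2^nW\rceil$. Now let $n\to\infty$, using the continuity of $\varphi_{jk}$ and the right-continuity of the arrival processes.
\end{proof}

We record a consequence for an exhaustive queue with preemptive resume. After age $W(0)$, the tagged customer is served whenever no work that has overtaken him is present. By age $w$ this work has been brought by the level $j$ customers, $j<k$, who arrived in $(s+\varphi_{jk}(W(0)),s+\varphi_{jk}(w)]$. So by Lemma \ref{lempoisson}(b), applied at $W(0)$,
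\begin{equation}
W(x)\stackrel{d}{=}T_k(W(0),x).\label{attained}
\end{equation}
In the same way, his sojourn time is distributed as $T_k(W(0),B_{ik})$.

\subsection{Marginal queue lengths and waiting times}

Customers of one level leave in order of arrival, and their sojourn times do not depend on later arrivals of that level. By the distributional form of Little's law \cite{keilsonservi}, the generating function of the number of level $k$ customers in $Q_i$ is therefore the LST of their sojourn time, evaluated at $\lambda_{ik}(1-z)$. It remains to find the waiting times.

\subsubsection*{Gated service}

Let $W_k^{s,u}$ be the waiting time of a tagged level $k$ customer who arrives when the past cycle time is $s$ and the residual cycle time is $u$, so that $c=s+u$. By \eqref{cycleformula} and the Mecke formula,
\begin{equation}
P(W_{ik}\le t)=\frac1{E(C)}\int_0^\infty\int_0^cP(W_k^{s,c-s}\le t)\dd s\;P(C_i\in\mathrm{d}c).\label{gatedmix}
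\end{equation}
In contrast with fixed priorities, a customer of a level $l>k$ who arrived $y$ time units earlier may be served first. To describe his effect we use, for $l>k$ and $0<y<s$, the abbreviations
\begin{gather*}
W'=W_l^{s-y,u+y},\qquad v=W'-y,\qquad \mathcal E=\{\varphi_{kl}(W')<y\},\\
\delta_j=\varphi^u_{jk}(v)-\min\{u,\varphi_{jl}(W')-y\},\qquad j\le k.
\end{gather*}
Here $v\ge u$, because nobody is served before the gate closes. On $\mathcal E$ we have $h_{kl}(W')>v$, so that $\varphi_{jl}(W')-y=v-h_{jk}(h_{kl}(W'))\le\varphi_{jk}(v)$ and $\delta_j\ge0$. With further independent copies $A'_j$ of the processes $A_j$, put $X_0=\sum_{j\le k}A'_j(s)$ and, on $\mathcal E$, $X=\sum_{j\le k}A'_j(\delta_j)$.

\begin{theorem}\label{thmgated}
Let $Q_i$ receive gated, nonpreemptive service under a one-way rule. For $k=K,K-1,\dots,1$ and $\theta>0$,
\begin{equation}
E\big[e^u_k(\theta,W_k^{s,u})\big]=\ee^{-\theta u-s\bar\eta_k(\theta)}
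-\sum_{l>k}\eta_l(\theta)\int_0^sE\Big[e^u_k(\theta,v)\,\ee^{-\sum_{j\le k}\eta_j(\theta)\delta_j};\,\mathcal E\Big]\dd y.\label{gatedtransform}
\end{equation}
The distribution of $W_{ik}$ is given by \eqref{gatedmix} and the recursion
\begin{equation}
\begin{aligned}
P(W_k^{s,u}\le t)={}&P\big(T^u_k(0,u+X_0)\le t\big)\\
&-\sum_{l>k}\lambda_{il}\int_0^sP\big(T^u_k(v,X)\le t<T^u_k(v,X+B_{il}),\ \mathcal E\big)\dd y,
\end{aligned}\label{gatedcdf}
\end{equation}
where $B_{il}$ is independent of the other variables, and the two passage times in the integral are built from the same processes $A_j$.
\end{theorem}
\begin{proof}
We allow any fixed $\tau\ge c$, for use in Section \ref{globallygated}. Let $Z(t)$ be the remaining work of the eligible customers of the levels $j<k$ and of the level $k$ customers who arrived in $(0,s)$. Put $Y(t)=\ee^{-\theta(t+Z(t))}$. From time $\tau$ until the tagged customer starts, the server either works on $Z$, in which case $Y$ is constant, or serves a customer of a level $l>k$. Hence
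\begin{equation}
Y(s+W_k^{s,u})=Y(\tau)-\sum_nY(t_n)\big(1-\ee^{-\theta B^{(n)}}\big),\label{telescope}
\end{equation}
where the sum runs over the customers of the levels $l>k$ who start before the tagged customer, with starting times $t_n$ and service times $B^{(n)}$.

Put $\kappa=\ee^{-\theta s-u\bar\eta_{k-1}(\theta)}$. By Lemma \ref{lempoisson}, the level $j$ work in $Z(s+W_k^{s,u})$, $j<k$, is the Poisson input of an interval of length $u-\varphi^u_{jk}(W_k^{s,u})$, and there is no level $k$ work. At time $\tau$ no work has been done yet. Thus
\[
E[Y(s+W_k^{s,u})]=\kappa\,E[e^u_k(\theta,W_k^{s,u})],\qquad
E[Y(\tau)]=\ee^{-\theta\tau-c\bar\eta_{k-1}(\theta)-s\eta_k(\theta)}=\kappa\,\ee^{-\theta(\tau-s)-s\bar\eta_k(\theta)}.
\]

For the sum in \eqref{telescope} we apply the Mecke formula and add a second customer, of level $l>k$, at time $s-y$. By \eqref{precedes} only $0<y<s$ can contribute. Let $W'$ be his waiting time in the system \emph{without} the tagged level $k$ customer; it is distributed as $W_l^{s-y,u+y}$. If $\mathcal E$ occurs, the tagged customer stays behind him up to time $s-y+W'$, so the two systems have the same schedule until then and he starts first. Conversely, if he starts first, then removing the tagged customer does not change his waiting time, and \eqref{precedes} shows that $\mathcal E$ occurs.

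Now apply Lemma \ref{lempoisson} to the second customer, in the system without the tagged one. Given $W'$, on $\mathcal E$, the work $Z(s-y+W')$ consists of independent Poisson inputs. They belong to intervals of length $(u+y-\varphi_{jl}(W'))^+$ for the levels $j<k$, and of length $y-\varphi_{kl}(W')$ for level $k$. So the conditional expectation of $Y(s-y+W')$ is
\[
\kappa\exp\Big(-\theta v+\sum_{j\le k}\eta_j(\theta)\min\{u,\varphi_{jl}(W')-y\}\Big)
=\kappa\,e^u_k(\theta,v)\,\ee^{-\sum_{j\le k}\eta_j(\theta)\delta_j}.
\]
His own service time is independent of this, and together with the arrival rate it gives the factor $\eta_l(\theta)$. Taking expectations in \eqref{telescope}, dividing by $\kappa$ and using $\tau-s=u$ proves \eqref{gatedtransform}.

The passage time $T^u_k(v,x)$ is nondecreasing in $x$. The integrand in \eqref{gatedcdf} is therefore the difference of the distribution functions of $T^u_k(v,X)$ and $T^u_k(v,X+B_{il})$ on $\mathcal E$, and the right-hand side of \eqref{gatedcdf} defines a finite signed measure. By Lemma \ref{lemT}(a), the integral of $e^u_k(\theta,\cdot)$ with respect to this measure is the right-hand side of \eqref{gatedtransform}. Lemma \ref{lemT}(b) completes the proof.
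\end{proof}

\begin{remark}\label{remgated}
For fixed priorities $\varphi_{kl}(W')=W'\ge y$, so the sum in \eqref{gatedtransform} vanishes. Moreover $\varphi^u_{jk}(W_k^{s,u})=u$ for $j<k$. Averaging over $s$ and $c$ as in \eqref{gatedmix} then gives
\[
E[\ee^{-\omega W_{ik}}]=\frac{\gamma_i(\bar\eta_k(\omega))-\gamma_i(\omega+\bar\eta_{k-1}(\omega))}{(\omega-\eta_k(\omega))E(C)},
\]
which is Theorem 3.2 of \cite{bab}.
\end{remark}

\subsubsection*{Exhaustive service}

For an exhaustive queue there is no need to condition on the position in the cycle. Let $U_k$ be the steady-state amount of work in an ordinary $M/G/1$ queue fed by the levels $1,\dots,k$, so that $E[\ee^{-\theta U_k}]=(1-\bar\rho_k)\theta/(\theta-\bar\eta_k(\theta))$.

\begin{theorem}\label{thmexh}
Let $Q_i$ receive exhaustive service under a one-way rule.

(a) If service is nonpreemptive, then for $k=K,K-1,\dots,1$ and $\theta>0$,
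\begin{equation}
E[e_k(\theta,W_{ik})]=\frac{1}{\theta-\bar\eta_k(\theta)}\left[\frac{1-\widetilde I_i(\theta)}{E(C)}+\sum_{l>k}\eta_l(\theta)\,E\big[e_k(\theta,h_{kl}(W_{il}))\big]\right].\label{exhtransform}
\end{equation}
These equations determine the waiting time distributions. Their solution is
\begin{equation}
W_{ik}\stackrel{d}{=}
\begin{cases}
T_k\big(0,\ U_k+I_{i,\res}\big)&\text{with probability }\dfrac{1-\rho_i}{1-\bar\rho_k},\\[3mm]
T_k\big(h_{kl}(W_{il}),\ U_k+B_{il,\res}\big)&\text{with probability }\dfrac{\rho_{il}}{1-\bar\rho_k},\quad l=k+1,\dots,K,
\end{cases}\label{decomposition}
\end{equation}
where all ingredients on the right are independent.

(b) Under preemptive resume, put $\widehat W_{il}=T_l(W_{il},B_{il,\res})$, with independent arguments. Then \eqref{exhtransform} holds with the $l$th term of the sum replaced by $\theta\rho_{il}E[e_k(\theta,h_{kl}(\widehat W_{il}))]$, and \eqref{decomposition} holds with $T_k(h_{kl}(\widehat W_{il}),U_k)$ in the second line. The sojourn time of a level $k$ customer is distributed as $T_k(W_{ik},B_{ik})$.

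(c) Parts (a) and (b) also hold for an ordinary $M/G/1$ queue with the input of $Q_i$, if $(1-\widetilde I_i(\theta))/E(C)$ is replaced by $(1-\rho_i)\theta$ and $I_{i,\res}$ by $0$.
\end{theorem}
\begin{proof}
We use a balance argument over one cycle, in the spirit of Kella and Whitt \cite{kellawhitt}. Fix $k$, let $0<\theta<\lambda_{ik}$, and define $z\in(0,1)$ by
\begin{equation}
\lambda_{ik}(1-z)=\theta-\bar\eta_{k-1}(\theta).\label{choicez}
\end{equation}
Let $L(t)$ be the number of level $k$ customers present who have not yet entered service. Let $Z(t)$ be the remaining work of all customers of the levels $j<k$, plus that of the level $k$ customer who has entered service, if there is one. Put
\[
F(t)=\ee^{-\theta Z(t)}z^{L(t)}.
\]
We follow $F$ from the visit completion at time $0$ to the next one, at time $C^*$. We have $E(C^*)=E(C)$ and $F(0)=F(C^*)=1$.

\emph{Step 1: the value of $F$ seen by a customer in service.} Consider a tagged customer of a level $l\ge k$ at age $W(x)$, and let $F^\circ$ be the value of $F$ at that moment when he himself is not counted. Given $W(x)=w$, Lemma \ref{lempoisson} shows that the other customers of the levels $j\le k$ are unserved, and form independent Poisson inputs of intervals of length $h_{jl}(w)$. Using \eqref{choicez} and $h_{jl}=h_{jk}\circ h_{kl}$ we get
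\begin{equation}
E[F^\circ\mid W(x)=w]=\exp\Big(-\sum_{j<k}\eta_j(\theta)h_{jl}(w)-\lambda_{ik}(1-z)h_{kl}(w)\Big)=e_k(\theta,h_{kl}(w)).\label{seen}
\end{equation}

\emph{Step 2: the balance equation.} The process $F$ changes in three ways. If a service begins at an arrival epoch, we count the arrival first.
\begin{enumerate}
\item An arrival of a level $j<k$ with service time $B$ multiplies $F$ by $\ee^{-\theta B}$, and a level $k$ arrival multiplies it by $z$. By the compensation formula for Poisson processes and \eqref{choicez}, the expected sum of these jumps is $-\theta E\int_0^{C^*}F(t)\dd t$.
\item While a customer of a level $j\le k$ is in service, $F$ grows at rate $\theta F$.
\item When a level $k$ customer with service time $B$ first enters service, $F$ jumps from $zF^\circ$ to $\ee^{-\theta B}F^\circ$. By the Mecke formula, \eqref{seen} with $l=k$, and \eqref{cycleformula}, the expected sum of these jumps is $\lambda_{ik}E(C)(\beta_{ik}(\theta)-z)E[e_k(\theta,W_{ik})]$.
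\end{enumerate}
All three contributions are integrable, since $0\le F\le1$ and both the length of the cycle and the number of customers in it have finite means. They add up to zero. As $\lambda_{ik}(\beta_{ik}(\theta)-z)=\theta-\bar\eta_k(\theta)$, we obtain
\begin{equation}
(\theta-\bar\eta_k(\theta))\,E(C)\,E[e_k(\theta,W_{ik})]=\theta\,E\int_0^{C^*}F(t)\,\mathbf 1\{\text{no level $j\le k$ in service at $t$}\}\dd t.\label{balance}
\end{equation}

\emph{Step 3: the right-hand side.} The integral extends over the intervisit time and the services of the levels $l>k$. In these periods $F$ changes by arrivals only, and by \eqref{choicez} the arrivals during $t$ time units multiply $F$ by a factor with mean $\ee^{-\theta t}$. By Property \ref{independence}, the intervisit time therefore contributes
\[
\theta\,E\int_0^{I_i}\ee^{-\theta t}\dd t=1-\widetilde I_i(\theta).
\]
Without preemption, the service time of a level $l$ customer and the arrivals of the levels $j\le k$ after his start are independent of $F^\circ$. So by \eqref{seen} with $x=0$, level $l$ contributes
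\[
\lambda_{il}E(C)\,(1-\beta_{il}(\theta))\,E\big[e_k(\theta,h_{kl}(W_{il}))\big].
\]
With preemption, we integrate over the amount of service $x$ that a level $l$ customer has received. By \eqref{seen} and \eqref{attained}, level $l$ then contributes
\[
\theta\lambda_{il}E(C)\int_0^\infty P(B_{il}>x)\,E\big[e_k(\theta,h_{kl}(T_l(W_{il},x)))\big]\dd x=\theta\rho_{il}E(C)\,E\big[e_k(\theta,h_{kl}(\widehat W_{il}))\big].
\]
Substitution in \eqref{balance} proves \eqref{exhtransform} and its preemptive version for $0<\theta<\lambda_{ik}$. Every $\theta_0>0$ has a complex neighbourhood on which $\sum_j|\eta_j(\theta)|<\mathrm{Re}\,\theta$, and there $|e_k(\theta,w)|\le1$ for all $w$. Both sides are thus analytic on $(0,\infty)$, and the identities hold for all $\theta>0$.

\emph{Step 4: inversion.} By Lemma \ref{lemT}(a), the expectation of $e_k(\theta,\cdot)$ under the mixture in \eqref{decomposition} is
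\[
\frac{(1-\bar\rho_k)\theta}{\theta-\bar\eta_k(\theta)}\left[\frac{1-\rho_i}{1-\bar\rho_k}\,\frac{1-\widetilde I_i(\theta)}{\theta E(I_i)}+\sum_{l>k}\frac{\rho_{il}}{1-\bar\rho_k}\,\frac{1-\beta_{il}(\theta)}{\theta E(B_{il})}\,E\big[e_k(\theta,h_{kl}(W_{il}))\big]\right].
\]
Since $E(I_i)=(1-\rho_i)E(C)$, this is the right-hand side of \eqref{exhtransform}. Lemma \ref{lemT}(b) gives both \eqref{decomposition} and the uniqueness. With preemption the computation is the same, with $\widehat W_{il}$ in the place of $W_{il}$ and without the LST of $B_{il,\res}$. The sojourn time was found after \eqref{attained}.

For (c), let the cycle consist of an idle period and the subsequent busy period, and let $E(C)$ be its mean length. The proof of Lemma \ref{lempoisson} applies with $c=\infty$ and without conditioning on $\tau$, because the arrivals before $s$ still decide whether the tagged customer belongs to the cycle. The only other change is in Step 3: we have $F=1$ during the idle period, which therefore contributes $\theta(1-\rho_i)E(C)$.
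\end{proof}

\begin{remark}
For fixed priorities $h_{kl}\equiv0$ for $l>k$, and $e_k(\theta,w)=\ee^{-\omega w}$ with $\omega=\theta-\bar\eta_{k-1}(\theta)$. Equivalently, $\theta=\omega+\lambda_H(1-\pi_H(\omega))$, where $\lambda_H$ and $\pi_H(\cdot)$ are the arrival rate and busy period LST of the levels $1,\dots,k-1$ together. Then \eqref{exhtransform} becomes
\begin{equation}
E[\ee^{-\omega W_{ik}}]=\frac{(1-\widetilde I_i(\theta))/E(C)+\sum_{l>k}\eta_l(\theta)}{\omega-\eta_k(\theta)}.\label{fixed}
\end{equation}
This is Theorem 3.3 of \cite{bab}, in the form of \cite{kellayechiali}. Part (b) likewise reduces to the preemptive formula of \cite{bab}. The mixing probabilities and the amounts of work in \eqref{decomposition} are the same for every one-way rule. The rule only enters through the passage time $T_k$ and its starting age $h_{kl}(W_{il})$.
\end{remark}

In the next two cases \eqref{exhtransform} yields ordinary LSTs. The first extends the result of \cite{stz} to polling systems.

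\begin{corollary}\label{corlinear}
Let $Q_i$ receive exhaustive, nonpreemptive service with priority functions $f_k(w)=b_kw$, where $b_1\ge\dots\ge b_K>0$. For $\omega>0$, let $\theta$ be the positive solution of $\theta-\sum_{j<k}(1-b_k/b_j)\eta_j(\theta)=\omega$. Then
\[
E[\ee^{-\omega W_{ik}}]=\frac{(1-\widetilde I_i(\theta))/E(C)+\sum_{l>k}\eta_l(\theta)\,E[\ee^{-(b_l/b_k)\omega W_{il}}]}{\theta-\bar\eta_k(\theta)}.
\]
\end{corollary}
\begin{proof}
The left-hand side of the equation for $\theta$ vanishes at $0$ and has derivative at least $1-\rho_i$, so there is exactly one solution. Since $h_{jk}(w)=b_kw/b_j$, we have $e_k(\theta,w)=\ee^{-\omega w}$ in \eqref{exhtransform}.
\end{proof}

The second case is the delayed accumulating priority rule. Let $W^\circ$ be the level 2 waiting time under fixed priorities, whose LST is \eqref{fixed}.

\begin{corollary}\label{cordelayed}
Let $Q_i$ receive exhaustive, nonpreemptive service, with $K=2$ and $h_1(w)=b(w-d)^+$, where $0<b\le1$ and $d\ge0$. For $\omega>0$ put
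\[
R(\omega)=E\big[\ee^{-(\theta-\eta_1(\theta))(W^\circ-d)};\,W^\circ>d\big],\qquad\text{where }\theta>0\text{ solves }\theta-(1-b)\eta_1(\theta)=\omega.
\]
Then
\begin{align}
E[\ee^{-\omega W_{i2}}]&=E[\ee^{-\omega W^\circ};\,W^\circ\le d]+\ee^{-\omega d}R(\omega),\nonumber\\
E[\ee^{-\omega W_{i1}}]&=\frac{(1-\widetilde I_i(\omega))/E(C)+\eta_2(\omega)\big[P(W^\circ\le d)+R(b\omega)\big]}{\omega-\eta_1(\omega)}.\label{delayedhigh}
\end{align}
\end{corollary}
\begin{proof}
On $[0,d]$ we have $\varphi_{12}(w)=w$, as for fixed priorities. By \eqref{defT} and \eqref{decomposition}, the distributions of $W_{i2}$ and $W^\circ$ agree on $[0,d]$. Put $\xi=\theta-\eta_1(\theta)$. Then $e_2(\theta,w)$ equals $\ee^{-\xi w}$ for $w\le d$ and $\ee^{-\xi d-\omega(w-d)}$ for $w>d$. For $k=2$ the right-hand side of \eqref{exhtransform} does not depend on the rule, so $E[e_2(\theta,W_{i2})]=E[\ee^{-\xi W^\circ}]$. Cancelling the contributions of $[0,d]$ leaves $E[\ee^{-\omega(W_{i2}-d)};W_{i2}>d]=R(\omega)$. This proves the first formula, and \eqref{exhtransform} with $k=1$ proves the second.
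\end{proof}

By Theorem \ref{thmexh}(c), both corollaries carry over to the $M/G/1$ queue. In that setting the level 2 distribution in Corollary \ref{cordelayed}, including its agreement with that of $W^\circ$ on $[0,d]$, is due to \cite{mojalal}. Equation \eqref{delayedhigh} supplies the level 1 distribution that was left open in \cite{bilodeau}.

\subsection{Moments}

In this subsection and the next, service is nonpreemptive and all service and switch-over times have finite second moments. As $\theta\downarrow0$, the quotient $(1-e^u_k(\theta,w))/\theta$ stays in $[0,w]$ and tends to
\[
g^u_k(w)=w-\sum_{j<k}\rho_{ij}\varphi^u_{jk}(w)\ \ge\ (1-\rho_i)w.
\]
By Fatou's lemma and dominated convergence, this limit may be taken under expectations.

For a gated queue, let $C_R$ be the residual cycle time at the arrival of the customer concerned. Taking the limit in \eqref{gatedtransform} and averaging as in \eqref{gatedmix} gives
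\begin{equation}
\begin{aligned}
E(W_{ik})={}&(1+\bar\rho_k)E(C_{i,\res})+\sum_{j<k}\rho_{ij}E\big[\min\{C_R,\varphi_{jk}(W_{ik})\}\big]\\
&+\sum_{l>k}\rho_{il}E\big[(C_R-\varphi_{kl}(W_{il}))^+\big].
\end{aligned}\label{meangated}
\end{equation}
In the last term we have integrated over $y$, keeping the arrival time $s-y$ of the level $l$ customer fixed.

For an exhaustive queue, Lemma \ref{lemT}(a) gives $E[g_k(T_k(v,x))]=g_k(v)+x$, so that \eqref{decomposition} yields
\begin{equation}
(1-\bar\rho_k)E[g_k(W_{ik})]=\sum_{j=1}^K\rho_{ij}E(B_{ij,\res})+(1-\rho_i)E(I_{i,\res})+\sum_{l>k}\rho_{il}E[g_k(h_{kl}(W_{il}))].\label{meanexh}
\end{equation}
For fixed and linear priorities this is a triangular linear system for the means. For a nonlinear rule it involves the distributions themselves, which are provided by Theorem \ref{thmexh}.

\subsection{A pseudo-conservation law}

The sum $\sum_k\rho_{ik}E(W_{ik})$ should not depend on the rule, and this offers a check on our results. Multiply \eqref{meangated} by $\rho_{ik}$ and sum over $k$. Since $\min\{a,b\}+(a-b)^+=a$, the result is
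\[
\sum_{k=1}^K\rho_{ik}E(W_{ik})=\rho_i(1+\rho_i)E(C_{i,\res}).
\]
For an exhaustive queue, multiply \eqref{meanexh} by $\rho_{ik}/((1-\bar\rho_{k-1})(1-\bar\rho_k))$ and sum over $k$. The terms that depend on the rule cancel, because of the telescoping sum
\[
\sum_{k<l}\frac{\rho_{ik}\,g_k(h_{kl}(w))}{(1-\bar\rho_{k-1})(1-\bar\rho_k)}=\frac{\sum_{j<l}\rho_{ij}h_{jl}(w)}{1-\bar\rho_{l-1}}=\frac{g_l(w)}{1-\bar\rho_{l-1}}-w.
\]
What remains is
\[
\sum_{k=1}^K\rho_{ik}E(W_{ik})=\rho_i\Big[E(I_{i,\res})+\frac{\rho_i}{1-\rho_i}E(B_{i,\res})\Big].
\]
In both cases this is the value for FCFS. Hence the pseudo-conservation law stated in \cite[Section 3.5]{bab} holds for nonpreemptive one-way rules as well.

\section{Globally gated service}\label{globallygated}

Under globally gated service, the gates of all queues close when the server reaches $Q_1$. Boxma, Levy and Yechiali \cite{bly} showed that the cycle time $C_1$ has LST
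\[
\gamma_1(\omega)=\prod_{n=0}^\infty\prod_{j=1}^N\sigma_j(\zeta_n(\omega)),\qquad
\zeta_0(\omega)=\omega,\quad\zeta_{n+1}(\omega)=\sum_{j=1}^N\lambda_j\big(1-\beta_j(\zeta_n(\omega))\big).
\]
Let a cycle of length $c$ start at time $0$. The customers who join $Q_i$ during this cycle are served in a visit that begins at time $\tau=c+D_c$. The delay $D_c$ consists of $S_1+\dots+S_{i-1}$ and the work that arrived at $Q_1,\dots,Q_{i-1}$ in $(0,c]$. The length of the cycle is independent of all arrivals after time $0$, so
\begin{equation}
E[\ee^{-\theta D_c}]=\prod_{j<i}\sigma_j(\theta)\,\ee^{-c\lambda_j(1-\beta_j(\theta))}.\label{delay}
\end{equation}

\begin{theorem}\label{thmgg}
Let the system be globally gated, and let $Q_i$ receive nonpreemptive service under a one-way rule. Then \eqref{gatedmix} holds with $C_1$ in the place of $C_i$. Equation \eqref{gatedtransform} holds with its first term multiplied by $E[\ee^{-\theta D_{s+u}}]$. Equation \eqref{gatedcdf} holds with first term $P(T^u_k(0,u+D_{s+u}+X_0)\le t)$, where $D_{s+u}$ is independent of $X_0$.
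\end{theorem}
\begin{proof}
The pair $(c,\tau)$ is independent of the arrivals at $Q_i$ after time $0$. Given this pair, Lemma \ref{lempoisson} and the proof of Theorem \ref{thmgated} apply, and yield \eqref{gatedtransform} with first term $\ee^{-\theta(u+D_c)-s\bar\eta_k(\theta)}$. The other terms are linear in the waiting time distributions and do not otherwise contain $\tau$. We may therefore average over $D_c$, with $c=s+u$ fixed. The inversion follows from Lemma \ref{lemT}, as before.
\end{proof}

For fixed priorities the sum over $l$ vanishes, as in Remark \ref{remgated}, and \eqref{delay} leads to the LST in \cite[Section 4.3]{bab}.

\section{Numerical example}\label{example}

We choose an example that can be worked out exactly. There is one exhaustive queue, so the switch-over time acts as a vacation. It has two levels, with $\lambda_{11}=\frac12$ and $\lambda_{12}=\frac3{10}$. Service and switch-over times are exponential with mean $1$. Let $X_2$ and $X_5$ be exponential with means $2$ and $5$, and let $\chi$ equal $1$ with probability $\frac35$ and $0$ otherwise. For every one-way rule, \eqref{decomposition} reduces to
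\[
W_{12}\stackrel{d}{=}T_2(0,X_5),\qquad W_{11}\stackrel{d}{=}X_2+\chi\,h_1(W_{12}),
\]
with independent variables on the right.

We compare the linear rule $h_1(w)=w/3$ with the nonlinear rule $h_1(w)=\min\{w,d\}$. Under the latter, service is FCFS, except that a level 1 customer passes all level 2 customers once he has waited $d$ time units. In that case $h_1(W_{12})$ is distributed as $\min\{X_5,d\}$, and we find
\[
P(W_{11}>t)=\exp\Big(-\tfrac15\min\{t,d\}-\tfrac12(t-d)^+\Big).
\]
For $d=5\ln2$ the two rules give the same mean waiting times. Table \ref{tab} lists the means and variances. They follow from the fact that, if overtaking customers arrive at a constant rate $a$, the time needed to clear an amount of work $x$ has mean $x/(1-a)$ and variance $2ax/(1-a)^3$.

\begin{table}[h!]
\begin{center}
\begin{tabular}{llrrrr}
\hline
Rule & $h_1(w)$ & $E(W_{11})$ & $\mathrm{Var}(W_{11})$ & $E(W_{12})$ & $\mathrm{Var}(W_{12})$\\
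\hline
FCFS & $w$ & 5.00 & 25.00 & 5.00 & 25.00\\
Linear & $w/3$ & 3.50 & 10.00 & 7.50 & 67.50\\
Nonlinear & $\min\{w,5\ln2\}$ & 3.50 & 6.35 & 7.50 & 106.08\\
Fixed & $0$ & 2.00 & 4.00 & 10.00 & 140.00\\
\hline
\end{tabular}
\end{center}
\caption{Means and variances of the waiting times under four one-way rules.\label{tab}}
\end{table}

Mean values cannot distinguish the two middle rules, yet the variance of the level 1 waiting time is more than a third smaller under the nonlinear one. Beyond $d$, its tail decays as fast as under fixed priorities. The level 2 customers pay for this with a larger variance.

\begin{thebibliography}{99}
\bibitem{bagchi} U. Bagchi and R.S. Sullivan. Dynamic, non-preemptive priority queues with general, linearly increasing priority function. \emph{Operations Research}, 33:1278--1298, 1985.
\bibitem{bekker} R. Bekker, P. Vis, J.L. Dorsman, R.D. van der Mei, and E.M.M. Winands. The impact of scheduling policies on the waiting-time distributions in polling systems. \emph{Queueing Systems}, 79:145--172, 2015.
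\bibitem{bilodeau} B. Bilodeau and D.A. Stanford. High-priority expected waiting times in the delayed accumulating priority queue with applications to health care KPIs. arXiv:2001.06054.
\bibitem{boonadan} M.A.A. Boon and I.J.B.F. Adan. Mixed gated/exhaustive service in a polling model with priorities. \emph{Queueing Systems}, 63:383--399, 2009.
\bibitem{bab} M.A.A. Boon, I.J.B.F. Adan, and O.J. Boxma. A polling model with multiple priority levels. \emph{Performance Evaluation}, 67:468--484, 2010. Numbering as in arXiv:1408.0282.
\bibitem{bbf} O.J. Boxma, J. Bruin, and B.H. Fralix. Sojourn times in polling systems with various service disciplines. \emph{Performance Evaluation}, 66:621--639, 2009.
\bibitem{bly} O.J. Boxma, H. Levy, and U. Yechiali. Cyclic reservation schemes for efficient operation of multiple-queue single-server systems. \emph{Annals of Operations Research}, 35:187--208, 1992.
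\bibitem{fajardo} V.A. Fajardo and S. Drekic. Waiting time distributions in the preemptive accumulating priority queue. \emph{Methodology and Computing in Applied Probability}, 19:255--284, 2017.
\bibitem{fuhrmanncooper} S.W. Fuhrmann and R.B. Cooper. Stochastic decompositions in the $M/G/1$ queue with generalized vacations. \emph{Operations Research}, 33:1117--1129, 1985.
\bibitem{goldberg} H.M. Goldberg. Analysis of the earliest due date scheduling rule in queueing systems. \emph{Mathematics of Operations Research}, 2:145--154, 1977.
\bibitem{keilsonservi} J. Keilson and L.D. Servi. The distributional form of Little's law and the Fuhrmann-Cooper decomposition. \emph{Operations Research Letters}, 9:239--247, 1990.
\bibitem{kellaravner} O. Kella and L. Ravner. Lowest priority waiting time distribution in an accumulating priority L\'evy queue. \emph{Operations Research Letters}, 45:40--45, 2017.
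\bibitem{kellawhitt} O. Kella and W. Whitt. Useful martingales for stochastic storage processes with L\'evy input. \emph{Journal of Applied Probability}, 29:396--403, 1992.
\bibitem{kellayechiali} O. Kella and U. Yechiali. Priorities in $M/G/1$ queue with server vacations. \emph{Naval Research Logistics}, 35:23--34, 1988.
\bibitem{kleinrock} L. Kleinrock. A delay dependent queue discipline. \emph{Naval Research Logistics Quarterly}, 11:329--341, 1964.
\bibitem{lastpenrose} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{li} N. Li, D.A. Stanford, P. Taylor, and I. Ziedins. Nonlinear accumulating priority queues with equivalent linear proxies. \emph{Operations Research}, 65:1712--1721, 2017.
\bibitem{mojalal} M. Mojalal, D.A. Stanford, and R.J. Caron. The lower-class waiting time distribution in the delayed accumulating priority queue. \emph{INFOR}, 58:60--86, 2020.
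\bibitem{netterman} A. Netterman and I. Adiri. A dynamic priority queue with general concave priority functions. \emph{Operations Research}, 27:1088--1100, 1979.
\bibitem{resing} J.A.C. Resing. Polling systems and multitype branching processes. \emph{Queueing Systems}, 13:409--426, 1993.
\bibitem{sarhangian} V. Sarhangian and B. Balc{\i}o\u{g}lu. A first passage time problem for spectrally positive L\'evy processes and its application to a dynamic priority queue. \emph{Operations Research Letters}, 41:659--663, 2013.
\bibitem{stz} D.A. Stanford, P. Taylor, and I. Ziedins. Waiting time distributions in the accumulating priority queue. \emph{Queueing Systems}, 77:297--330, 2014.
\bibitem{vis} P. Vis, R. Bekker, and R.D. van der Mei. Heavy-traffic limits for polling models with exhaustive service and non-FCFS service order policies. \emph{Advances in Applied Probability}, 47:989--1014, 2015.
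\bibitem{wierman} A. Wierman, E.M.M. Winands, and O.J. Boxma. Scheduling in polling systems. \emph{Performance Evaluation}, 64:1009--1028, 2007.
\end{thebibliography}

\end{document}
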